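# CAN COUNTING MOVES ALONE SOLVE A ZERO-SUM GAME AT NEARLY THE MONTE CARLO RATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo CFR uses reach probabilities twice: it divides sampled payoffs by them, and it weights its average strategy by them. We show that both uses can be removed at almost no cost in the dependence on accuracy. A counting rule plays each action in proportion to a weighted count of the earlier plays that contain it. A play counts as one plus its payoff, and a prior counts the player's own sequences below the action. We construct nonnegative weights that depend only on a size bound $n$, an accuracy $\varepsilon$ and a failure probability $\delta$. Take any finite two-player zero-sum game with perfect recall, payoffs scaled to $[0,1]$ and at most $n$ sequences. After $n^{7/2}\varepsilon^{-2}(n/\varepsilon\delta)^{o(1)}$ plays of self-play with these weights, the final profile has exploitability at most $\varepsilon$ with probability at least $1-\delta$. The rule keeps no regrets or values, and no probability enters its update. The exponent of $\varepsilon$ is optimal, and with a flat prior every choice of weights needs exponentially many plays on some game.

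## 1 INTRODUCTION

Sampling solvers for games with hidden information correct for how often each decision is reached. Outcome-sampling Monte Carlo CFR (Lanctot et al., 2009) divides a sampled payoff by the probability of sampling it. Its guarantee then concerns the exact average, in which every iteration is weighted by the player's own reach (Zinkevich et al., 2007). With both corrections, order $\varepsilon^{-2}$ plays give exploitability $\varepsilon$.

Anonymous (2027) shows how easily the second correction goes wrong. Two widely used rules give the iterations weights that depend on when an information set happens to be visited. In long runs they return strategies several times as exploitable as the exact average. That paper restores the exact weights in a table and names networks that fit the average as the next step.

We ask whether the corrections are needed at all. The simplest alternative is to log the moves that were played, give more weight to those of the winner, and play the resulting frequencies. This is the maximum-likelihood fit to a replay buffer. It is also a form of the reinforcement rule of Roth & Erev (1995). It has the defect just described, since the weight of a stretch of play at a set depends on how often the opponent led there. Because the frequencies are played, this error feeds back into the data.

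We prove that the rule nevertheless solves the game if the plays are weighted suitably by their dates. One schedule of weights, fixed in advance, serves all information sets of all games of a given size.

Our contributions are as follows. (1) For finite two-player zero-sum games with perfect recall and bounded payoffs, we construct a counting rule whose final profile in self-play has exploitability $\varepsilon$ after $\varepsilon^{-2-o(1)}$ plays (Theorem 1). The bound is polynomial in the number of sequences and has no further dependence on the depth or on small chance probabilities. We know of no published polynomial bound for a rule of this kind. (2) We show that the exponent two cannot be lowered and that the prior cannot be made flat (Proposition 1). (3) We give a way to carry a bias bound through nested noisy proximal steps whose metric changes with the strategies (Proposition 2).

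Table 1: Plays needed for exploitability $\varepsilon$, up to logarithms and factors that depend on the game.

| Method | The update divides by | Guarantee for | Plays |
|---|---|---|---|
| Lanctot et al. (2009) | the sampling probability | the exact average | $\varepsilon^{-2}$ |
| Fiegel et al. (2023) | the own reach, smoothed | the exact average | $\varepsilon^{-2}$ |
| Fiegel et al. (2026) | the own reach | every late iterate | $\varepsilon^{-4}$ |
| Theorem 1 | nothing | the final iterate | $\varepsilon^{-2-o(1)}$ |

## 2 BACKGROUND

**Games.** We consider finite two-player extensive-form games with chance and perfect recall. A play is a terminal history $z$. Zero-sum payoffs are scaled so that $u_1(z),u_2(z)\in[0,1]$ and $u_1(z)+u_2(z)=1$. The exploitability of a profile is the mean of the two players' gains from best responding.

**Sequences.** A sequence of player $i$ is either the empty sequence or a pair $(I,a)$ of an information set of $i$ and an action there. Let $\Sigma$ be the disjoint union of both players' sequences, with $|\Sigma|\le n$. We write $s\succeq(I,a)$ if $s=(I,a)$ or $s$ follows $(I,a)$ in the same player's decision tree. The last sequence of player $i$ on $z$ is $s_i(z)$, and $\pi_c(z)$ is the chance probability of $z$.

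The sequence form $x\in\mathbb R^\Sigma$ of a profile gives each sequence the product of its owner's action probabilities along it (von Stengel, 1996). These vectors form a polytope $\mathcal X$, and $\mathcal Y$ is the span of their differences. We write $f\equiv f'$ when $f-f'$ is orthogonal to $\mathcal Y$. Products, quotients and inequalities of vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

**Payoffs.** For a sequence $s$ of player $i$ put
$$(Ax)_s=\sum_{z:\,s_i(z)=s}\pi_c(z)\,(1+u_i(z))\,x_{s_{-i}(z)} .$$
For $x,x'\in\mathcal X$ we have $\langle x',Ax\rangle=2+u_1(x'_1,x_2)+u_2(x_1,x_2')$. Hence the exploitability of $x$ is $\frac12\max_{x'}\langle x'-x,Ax\rangle$, and
$$\langle y,Ay\rangle=0\qquad\text{for all }y\in\mathcal Y. \tag{1}$$

## 3 AVERAGING WITHOUT REACH WEIGHTS

Let the prior $m(I,a)$ be the number of sequences $s\succeq(I,a)$. A *counting rule* is given by numbers $w_{t,0}>0$ and $w_{t,k}\ge0$ for $1\le k<t$. It draws play $z_t$ from the profile
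$$\sigma_t(I,a)\ \propto\ w_{t,0}\,m(I,a)+\sum_{k<t}w_{t,k}\,\big(1+u_i(z_k)\big)\,\mathbb 1\{z_k\text{ takes }a\text{ at }I\}, \tag{2}$$
where $i$ owns $I$. To follow it, a player needs only its own decision tree, its own moves and its own payoffs. Both players learn from the same play.

### 3.1 A counting rule reaches equilibrium at nearly the Monte Carlo rate

**Theorem 1 (counting solves zero-sum games).** *Let $n\ge2$, let $\varepsilon,\delta\in(0,\frac12]$ and put $\ell=\log(n/\varepsilon\delta)$. There are a horizon*
$$T\le n^{7/2}\,\varepsilon^{-2}\exp\!\big(O(\sqrt{\ell\log\ell})\big)$$
*and a counting rule, both depending only on $(n,\varepsilon,\delta)$, with the following property. In every game of Section 2 with at most $n$ sequences, if both players follow (2), then $\sigma_{T+1}$ has exploitability at most $\varepsilon$ with probability at least $1-\delta$.*

### 3.2 Nested snapshots give the weights

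It is convenient to store a play at its last sequences. The *record* of $z$ is the vector with entry $1+u_i(z)$ at $s_i(z)$ for $i=1,2$ and zero elsewhere. A vector of counts $c>0$ defines the profile
$$\sigma^c(I,a)\propto\sum_{s\succeq(I,a)}c_s ,$$
whose sequence form we call $x(c)$. If $c$ is a positive multiple of $\mathbf 1$ plus a nonnegative combination of records, then $\sigma^c$ has the form (2).

**Parameters.** Let $\Lambda_*\ge1$ and $C_0$ be absolute constants, fixed in Appendix A. Put
$$L=\lceil C_0\ell\rceil,\qquad M=\big\lceil e^{\sqrt{L\log L}}\big\rceil,\qquad K=2LM,\qquad B(\beta)=\lceil nL^2M^{30}/\beta\rceil .$$
Let $D$ be the least integer with $\Lambda_*M^{-D}\le\varepsilon/(18n)$. For $0\le j\le D$ put $\lambda_j=\Lambda_*M^{j-D}$. Put $\kappa_0=0$, and $\kappa_j=\lambda_j$ for $j\ge1$.

**Algorithm 1** The counting rule of Theorem 1.

*Procedure* $\mathrm{Run}(j,\omega,c,B)$. Repeat the following $K$ times and return $c$.

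- If $j<D$, set $c\leftarrow\mathrm{Run}\big(j+1,\ \omega+(\kappa_{j+1}-\kappa_j)c,\ c,\ B\big)$.
- If $j=D$, draw $B$ plays from $\sigma^c$, let $\bar r$ be their mean record, and set $c\leftarrow(\bar r+\omega)/(1+\kappa_D)$.

*Main program.*

1. Set $\beta\leftarrow3M^{15}$ and $c\leftarrow\beta\mathbf 1$.
2. Set $c\leftarrow\mathrm{Run}(0,\beta\mathbf 1,c,B(\beta))$. If $\beta>\varepsilon/n$, multiply $\beta$ by $1-M^{-15}n^{-1/2}$ and repeat this step.
3. Set $\omega\leftarrow\beta\mathbf 1$. For $j=1,\dots,D$, set $\omega\leftarrow\omega+(\kappa_j-\kappa_{j-1})c$ and then $c\leftarrow\mathrm{Run}(j,\omega,c,M^jB(\beta))$.
4. Return $\sigma^c$.

The current counts are thus a mixture of the latest batch, the prior and $D$ earlier snapshots of the counts. A snapshot that is refreshed less often has less weight. Every update is a nonnegative linear combination with coefficients fixed in advance, so Algorithm 1 is a counting rule. It stores $O(nD)$ numbers. Every batch has at least $n$ plays, so maintaining the counts takes amortized constant arithmetic per play.

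### 3.3 The exponent cannot be lowered and the prior cannot be made flat

**Proposition 1 (two limits).** *(a) Let $\varepsilon\le1/20$. A method that learns about chance only from sampled plays needs $\Omega(\varepsilon^{-2})$ plays, on some game with one decision, to return exploitability at most $\varepsilon$ with probability $2/3$.*

*(b) Replace $m(I,a)$ by $1$ in (2). For every $H$ there is a game with $2H+2$ sequences in which, for all weights and all $T$, the profile $\sigma_{T+1}$ has exploitability at most $1/4$ with probability at most $(T+2)2^{-H}$.*

## 4 WHAT THE COUNTS COMPUTE

### 4.1 Counts are the weights of a logarithmic barrier

**Lemma 1 (counts in sequence form).** *For $c>0$, the point $x(c)$ satisfies $c/x(c)\equiv0$.*

The expected record under $\sigma^c$ is $g(c)=x(c)\,Ax(c)$. For $\omega>0$ and $\kappa\ge0$ define the *residual*
$$\Phi(d)=g(d)+\omega-(1+\kappa)d .$$
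Dividing by $x=x(d)$ and applying Lemma 1 gives
$$Ax+\omega/x\ \equiv\ \Phi(d)/x . \tag{3}$$
A zero of $\Phi$ is therefore an equilibrium of the game in which each player also receives $\sum_s\omega_s\log x_s$, summed over its own sequences. The division by the own reach that other solvers perform appears in (3), although the rule never performs it.

**Lemma 2 (targets).** *(a) $\Phi$ has exactly one positive zero $d^\circ$, which we call the target.*

*(b) Let $\omega\ge\beta\mathbf 1$, $d>0$ and $\theta=(\sum_s\Phi_s(d)^2/\omega_s)^{1/2}\le\sqrt\beta/2$. Then $\sum_s\omega_s\big(x_s(d^\circ)/x_s(d)-1\big)^2\le4\theta^2$.*

*(c) If every entry of $g(c)+\beta\mathbf 1-c$ lies in $[-\beta,\beta]$, then $\sigma^c$ has exploitability at most $n\beta$.*

### 4.2 Noise grows like a random walk across levels, and bias stays smaller

A call at level $j$ approximates the target of $(\omega,\kappa_j)$. Each of its subcalls is one proximal step, and about $M$ such steps reduce the error by a constant factor. If the errors of the subcalls simply added up, each level would multiply them by $M$. Unbiased errors are multiplied only by about $\sqrt M$, which is what the exponent two requires.

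The subcalls are biased, because the rule is nonlinear. In sequence form, however, the payoffs are linear, and the nonlinearity lies in the barrier and in the metric of the proximal step. We measure bias in a seminorm that records its effect on all slower levels at once. In that seminorm a level increases the bias only by a constant factor, plus terms of second order. Proposition 2 in Appendix A.4 states this precisely.

Step 2 of Algorithm 1 uses these calls to follow the target as the prior fades. Step 3 freezes the snapshots one at a time and enlarges the batches, until the residual is small enough for Lemma 2(c).

## 5 RELATED WORK

**Counting rules.** Reinforcing the moves of successful plays goes back at least to Michie (1963). Roth & Erev (1995) use it, with forgetting, as a model of human learning. Beggs (2005) proves that in constant-sum matrix games the average payoffs approach the value, and proves convergence of the strategies in $2\times2$ cases. Laslier & Walliser (2005) treat games of perfect information. Dayan & Hinton (1997) read the update as reward-weighted maximum likelihood.

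**Sampled solvers.** Fiegel et al. (2023) obtain a nearly optimal number of plays, linear in the number of sequences, with importance weights and the exact average. Liu et al. (2025) avoid weights along the path and prove convergence of the best iterate. Fiegel et al. (2026) prove the rate $\tilde O(t^{-1/4})$ at every iterate for importance-weighted mirror descent. They use the sequence-form barrier and a certificate like Lemma 2(c). The lower bound of that order in Fiegel et al. (2025) concerns guarantees along the whole run, whereas Theorem 1 concerns only its end.

**Tools.** Lemma 2(b) and step 2 follow interior-point path following (Nesterov & Nemirovskii, 1994). The subcalls are proximal steps (Rockafellar, 1976). Step 3 is the recursive regularization of Allen-Zhu (2018), applied to saddle points by Chen & Luo (2024). Asi et al. (2021) control the bias and the variance of stochastic proximal steps separately. Our seminorm has the form of the resolvent norms of interpolation theory. What we add is an analysis in which only nonnegative combinations of raw plays are allowed, so that the metric is set by the play and cannot be chosen.

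## 6 CONCLUSION

In two-player zero-sum games with perfect recall, reach probabilities are not needed to obtain the optimal exponent of the accuracy. A payoff-weighted count of moves is enough, given a prior from the player's own tree and weights that depend only on dates.

The result is tabular, concerns self-play, and needs the accuracy to be fixed in advance. Its dependence on $n$ is worse than that of the best importance-weighted solvers. The subpolynomial factor is too large for the stated schedule to be practical, and we report no experiments. We leave open whether counting can achieve a linear dependence on $n$.

## A PROOFS

We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$. The constant $\Lambda_*$ is fixed in Appendix A.3 from constants that do not depend on it. Other implicit constants may depend on $\Lambda_*$, but none depends on $C_0$, which is chosen last. We may therefore assume that $L$ exceeds any given constant.

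The definition of $D$ gives $(D-1)\log M\le L/100$ for large $C_0$. Hence
$$L^{D+2}\le M,\qquad M^D\lesssim Mn/\varepsilon,\qquad nM^{D+20}\le e^{L/20}. \tag{4}$$

Besides Bernstein's inequality we use the following bound (Pinelis, 1994, Theorem 3.5). If $\zeta_k$ are martingale differences in a Hilbert space with $\|\zeta_k\|\le a_k$ for constants $a_k$, then $\Pr(\|\sum_k\zeta_k\|\ge t)\le2\exp(-t^2/(2\sum_ka_k^2))$.

### A.1 Counts and targets

*Proof of Lemma 1.* For a fully mixed profile $\sigma$ with sequence form $x$,
$$\sum_sc_s\log x_s=\sum_{I,a}\Big(\sum_{s\succeq(I,a)}c_s\Big)\log\sigma(I,a).$$
The right side is maximized by $\sigma^c$. Since $x(c)>0$ lies in the relative interior of $\mathcal X$, the gradient $c/x(c)$ is orthogonal to $\mathcal Y$. □

*Proof of Lemma 2.* We have $0\le g\le2$, so the continuous map $d\mapsto(g(d)+\omega)/(1+\kappa)$ sends the box $[\omega,\omega+2\cdot\mathbf 1]/(1+\kappa)$ into itself. Brouwer's theorem gives a zero $d^\circ$.

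For (b) put $x=x(d)$, $x^\circ=x(d^\circ)$, $v=x^\circ/x-\mathbf 1$ and $N^2=\sum_s\omega_sv_s^2$. Subtract (3) at $d^\circ$ from (3) at $d$ and pair with $x^\circ-x$. By (1),
$$\sum_s\frac{\omega_sv_s^2}{1+v_s}=\sum_s\Phi_s(d)v_s\le\theta N .$$
Since $v_s\le N/\sqrt\beta$, the left side is at least $N^2/(1+N/\sqrt\beta)$. Hence $N\le2\theta$. With $\theta=0$ this shows that two zeros have the same strategy and the same $g$, so they coincide. This completes (a).

For (c) put $F=g(c)+\beta\mathbf 1-c$ and $x=x(c)$. By (3), every $x'\in\mathcal X$ satisfies
$$\langle x'-x,Ax\rangle=\sum_s(\beta-F_s)(1-x'_s/x_s)\le2n\beta .\qquad\square$$

### A.2 Local estimates

In Appendices A.2 to A.4 we fix $\beta\ge\varepsilon/(2n)$. Let $c^*$ be the target of $(\beta\mathbf 1,0)$ and let $x^*=x(c^*)$. Then $c^*=g(c^*)+\beta\mathbf 1$, so $\beta\le c^*_s\le\beta+2$ and $3\lambda_0c^*_s\le\beta$. For differences $h$ of counts and $y$ of strategies define
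$$|h|^2=\sum_s\frac{h_s^2}{c^*_s},\qquad |h|_j^2=\sum_s\frac{h_s^2}{\beta+\lambda_jc_s^*},\qquad \|y\|^2=\sum_sc_s^*\Big(\frac{y_s}{x^*_s}\Big)^2,\qquad \|y\|_\beta^2=\beta\sum_s\Big(\frac{y_s}{x^*_s}\Big)^2 .$$
These norms satisfy
$$|h|\lesssim|h|_j\le|h|/\sqrt{\lambda_j},\qquad 3\lambda_0\|y\|^2\le\|y\|_\beta^2\le\|y\|^2 .$$
The distance at level $j$ is
$$\Delta_j(c,d)=\sqrt{\lambda_j}\,|c-d|+\|x(c)-x(d)\|_\beta .$$

Let $\mathcal C$ be the box $[\frac34c^*,\frac54c^*]$. Call $c$ *regular* if $c^*/2\le c\le2c^*$ and $\|x(c)-x^*\|_\beta\le\sqrt\beta/100$. For regular $c$ the entries of $x(c)/x^*$ lie in $[0.99,1.01]$. Since $A$ has nonnegative entries,
$$0.98\,c^*\le g(c)+\beta\mathbf 1\le1.03\,c^* . \tag{5}$$

**Lemma 3 (Lipschitz bounds).** *For all $y,y'\in\mathbb R^\Sigma$ we have $\langle y',Ay\rangle\lesssim\|y'\|\,\|y\|$. For regular $c$ and $d$,*
$$|g(c)-g(d)|\lesssim\|x(c)-x(d)\|\lesssim|c-d| .$$
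*The constants do not depend on $\Lambda_*$.*

*Proof.* Let $\pi^*$ be the distribution of plays under $x^*$. Then
$$\langle y',Ay\rangle=\sum_z\pi^*(z)\sum_i(1+u_i(z))\,(y'/x^*)_{s_i(z)}\,(y/x^*)_{s_{-i}(z)} .$$
Because $1+u_i\ge1$, the probability that $s_i(z)=s$ is at most $g_s(c^*)\le c^*_s$. The first claim follows by Cauchy–Schwarz. By duality it gives $|x^*Ay|\lesssim\|y\|$.

Now let $y=x(c)-x(d)$. We have $g(c)-g(d)=y\,Ax(c)+x(d)\,Ay$ and $x^*Ax(c)\lesssim c^*$, which gives $|g(c)-g(d)|\lesssim\|y\|$. Finally, pairing $c/x(c)-d/x(d)\equiv0$ with $y$ gives
$$\sum_s\frac{c_sy_s^2}{x_s(c)x_s(d)}=\sum_s\frac{(c_s-d_s)y_s}{x_s(d)},$$
so $\|y\|^2\lesssim|c-d|\,\|y\|$. □

**Lemma 4 (a small residual locates the target).** *Let $\omega=\beta\mathbf 1+\kappa_jv$ with $v\in\mathcal C$, and let $\Phi$ and $d^\circ$ belong to $(\omega,\kappa_j)$. Suppose that $c^*/2\le d\le2c^*$ and that $\|x(d)-x^*\|_\beta$ and $|\Phi(d)|_j$ are at most $\sqrt\beta/M$. Then $d^\circ$ is regular, lies in $\mathcal C$, and satisfies $\Delta_j(d,d^\circ)\lesssim|\Phi(d)|_j$.*

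*Proof.* We have $\omega\gtrsim\beta\mathbf 1+\lambda_jc^*$, also for $j=0$. With $y=x(d)-x(d^\circ)$, Lemma 2(b) gives $\sqrt{\lambda_j}\|y\|+\|y\|_\beta\lesssim|\Phi(d)|_j$. In particular $\|x(d^\circ)-x^*\|_\beta\le\sqrt\beta/100$, so (5) holds for $d^\circ$. The target is a convex combination of $g(d^\circ)+\beta\mathbf 1$ and $v$, and hence lies in $\mathcal C$. The bound on $|d-d^\circ|$ follows from Lemma 3 and the identity $(1+\kappa_j)(d-d^\circ)=g(d)-g(d^\circ)-\Phi(d)$. □

### A.3 A seminorm for the bias

Put $Q=\beta\,\mathrm{diag}(x^*)^{-2}-A$ and $G^*=\mathrm{diag}(c^*/x^{*2})$. Let $G$ be any diagonal matrix with $G^*/3\le G\le3G^*$. Give $\mathcal Y$ the inner product $\langle y,Gy'\rangle$, and write $\|\cdot\|_G$ for the resulting vector and operator norms.

For $f\in\mathbb R^\Sigma$ let $G^\dagger f$ be the unique $y\in\mathcal Y$ with $Gy\equiv f$, and put $J=G^\dagger Q$ on $\mathcal Y$. By (1), $\langle y,GJy\rangle=\|y\|_\beta^2\ge\lambda_0\|y\|_G^2$. Hence
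$$\|(\mu+J)^{-1}\|_G\le1/(\mu+\lambda_0)\qquad\text{for }\mu>0. \tag{6}$$
By Lemma 3 there is an absolute constant $C_1$ with $\|J\|_G\le C_1$ and with $|g(c)-g(d)|\le C_1|c-d|$ for regular $c,d$. We fix $\Lambda_*=2C_1+1$.

Let $R^G_\mu f=(\mu+J)^{-1}G^\dagger f$. This is the solution $y\in\mathcal Y$ of $(\mu G+Q)y\equiv f$. Define the seminorm
$$[\![f]\!]=\sup_{\mu>0}\sqrt\mu\,\|R^{G^*}_\mu f\| .$$
It takes the same value on vectors with $f\equiv f'$.

**Lemma 5 (the bias seminorm).** *(a) $\sup_\mu\sqrt\mu\,\|R_\mu^Gf\|$ is within an absolute constant factor of $[\![f]\!]$.*

*(b) $[\![f]\!]\le\beta^{-1/2}\sum_sx_s^*|f_s|$, and $[\![Gy]\!]\lesssim\lambda_0^{-1/2}\|y\|$ for $y\in\mathcal Y$.*

*(c) If a linear map $U$ of $\mathcal Y$ commutes with $J$, then $[\![GUG^\dagger f]\!]\lesssim\|U\|_G[\![f]\!]$.*

*Proof.* (a) Let $y=R_\mu^Gf$ and $y^*=R^{G^*}_\mu f$. Then $(\mu G+Q)(y-y^*)\equiv\mu(G^*-G)y^*$. Pairing with $y-y^*$ gives $\|y-y^*\|\lesssim\|y^*\|$. The same argument applies with $G$ and $G^*$ exchanged.

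(b) We have $\mu\|y^*\|^2+\|y^*\|_\beta^2=\langle f,y^*\rangle$. The right side is at most $\beta^{-1/2}\|y^*\|_\beta\sum_sx_s^*|f_s|$, which gives the first bound. For $f=Gy$ the right side is at most $3\|y\|\|y^*\|$ and the left side is at least $2\sqrt{\mu\lambda_0}\|y^*\|^2$, which gives the second.

(c) We have $R_\mu^G(GUG^\dagger f)=UR_\mu^Gf$. Apply (a) twice. □

### A.4 What one call returns

Fix an accuracy $0<\eta\le M^{-15}\sqrt\beta$ and a batch size $B\ge nL^2/\eta^2$. Put
$$\eta_j=L^{D-j}\eta,\qquad\rho_j=L^jM^3\eta,\qquad\gamma=M^{-10}\sqrt\beta,\qquad p_j=n(2K)^{D-j+1}e^{-L}.$$
By (4), $\eta_j\le M\eta/L^2$, $\rho_j\le M^4\eta/L^2$ and $p_j\le e^{-L/2}$. Also $M^5\eta\le\gamma$.

Let $\Phi$ be the residual of $(\omega,\kappa_j)$. We call $c$ *$\rho$-close* if for every $i\in\{j,\dots,D\}$ there is a *witness* $d\in[c^*/2,2c^*]$ with
$$\Delta_i(c,d)+|\Phi(d)|_i\le\rho .$$
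An input $(j,\omega,c)$ is *ready* if:

- (R1) $c\in\mathcal C$, and $\omega=\beta\mathbf 1+\kappa_jv$ with $v\in\mathcal C$;
- (R2) $\|x(c)-x^*\|_\beta\le(j+1)\gamma$;
- (R3) $|\omega-\beta\mathbf 1-\kappa_jc|\le\sqrt{\lambda_j}\,\rho_j$;
- (R4) $c$ is $\rho_j$-close.

We use two consequences of closeness. First, assume (R1) and (R2) and let $\rho\le M^4\eta$. Lemma 4, applied to the witness for $i=j$, shows that the target is regular, lies in $\mathcal C$, and satisfies
$$\Delta_j(c,d^\circ)\lesssim\rho\qquad\text{if }c\text{ is }\rho\text{-close}. \tag{7}$$
Second, taking $c$ as the next snapshot adds $(\kappa_{j+1}-\kappa_j)(c-d)$ to $\Phi(d)$. For $i>j$ this term has $|\cdot|_i$-norm at most $\sqrt{\lambda_i}\,|c-d|$. Hence
$$c\text{ is }\rho\text{-close at level }j\ \Longrightarrow\ c\text{ is }2\rho\text{-close for }\big(\omega+(\kappa_{j+1}-\kappa_j)c,\ \kappa_{j+1}\big). \tag{8}$$

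**Proposition 2 (noise and bias of a call).** *Let $(j,\omega,c)$ be ready, with target $d^\circ$. Put $x^\circ=x(d^\circ)$, $G=\mathrm{diag}(d^\circ/x^{\circ2})$ and $c^+=\mathrm{Run}(j,\omega,c,B)$. There is an event $E$ of probability at least $1-p_j$, called success, such that:*

*(a) on $E$, $c^+\in\mathcal C$ and $\sqrt{\lambda_j}\,|c^+-d^\circ|\le\eta_j$;*

*(b) on $E$, $c^+$ is $M\eta_j$-close, with $d^\circ$ as the witness for $i=j$;*

*(c) $\big[\!\big[\lambda_jG\,\mathbb E[(x(c^+)-x^\circ)\mathbb 1_E]\big]\!\big]\le\eta_j/M$.*

*Proof.* We use downward induction on $j$. Write $\lambda=\lambda_j$ and $\kappa=\kappa_j$. Let $c_0=c,\dots,c_K=c^+$ be the iterates of the call, and put $x_k=x(c_k)$ and $y_k=x_k-x^\circ$. By (7), $\Delta_j(c_0,d^\circ)\lesssim\rho_j$, and $G$ satisfies the assumption of Appendix A.3.

**Second-order terms.** Call $d\in\mathcal C$ *near* if $\sqrt\lambda\,|d-d^\circ|\le M^4\eta$ and $\|x(d)-x^\circ\|_\beta\le M^5\eta$. A near vector has $\|x(d)-x^*\|_\beta\le(D+3)\gamma\le M^{-9}\sqrt\beta$, so it is regular.

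Let $x'$ and $x''$ be strategies of near vectors, and let $y$ be a difference of two such strategies. Let $h$ be a near vector or, if $\kappa>0$, the vector $v$ of (R1). In the latter case (R3) gives $\sqrt\lambda\,|h-d^\circ|\lesssim\rho_j$. Identifying $G$ with its diagonal, Cauchy–Schwarz and Lemma 3 give
$$\sum_sx_s^*\Big|\Big(\frac{h}{x'x''}-G\Big)_sy_s\Big|\lesssim\big(|h-d^\circ|+\|x'-x^\circ\|+\|x''-x^\circ\|\big)\|y\|\lesssim\frac{M^8\eta^2}{\lambda},$$
$$\sum_sx_s^*\Big|\Big(\frac{\beta}{x'x''}-\frac{\beta}{x^{*2}}\Big)_sy_s\Big|\lesssim\big(\|x'-x^*\|_\beta+\|x''-x^*\|_\beta\big)\|y\|_\beta\lesssim M^{-4}\sqrt\beta\,\eta .$$
By Lemma 5(b) and $\eta\le M^{-15}\sqrt\beta$,
$$\Big[\!\Big[M\lambda\Big(\frac h{x'x''}-G\Big)y\Big]\!\Big]+\Big[\!\Big[\Big(\frac{\beta}{x'x''}-\frac{\beta}{x^{*2}}\Big)y\Big]\!\Big]\lesssim\frac{\eta}{M^4}. \tag{9}$$

**Removing the event from (c).** Suppose that a random $\tilde y\in\mathcal Y$ satisfies $\|\tilde y-y_K\|\lesssim e^{-L}\rho_j/\sqrt\lambda$ on $E$ and $\mathbb E\|\tilde y\|^2\lesssim M^8\eta^2/\lambda$. If $\Pr(E)\ge1-p_j$, Cauchy–Schwarz gives $\|\mathbb E[y_K\mathbb 1_E]-\mathbb E\tilde y\|\lesssim e^{-L/4}M^4\eta/\sqrt\lambda$. By Lemma 5(b), (4) and $\lambda/\lambda_0\le M^D$,
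$$[\![\lambda G\,\mathbb E[y_K\mathbb 1_E]]\!]\le[\![\lambda G\,\mathbb E\tilde y]\!]+\eta/M^4 . \tag{10}$$

**The case $j=D$.** Here $\lambda=\kappa=\Lambda_*$. Let $\xi_k=\bar r-g(c_k)$ be the sampling error of batch $k$, and suppose that $c_k$ is near. Each entry of $\bar r$ is a mean of $B$ independent variables in $[0,2]$ with expectation at most $1.03c_s^*$. Also $L/B\le\beta\le c_s^*$. Bernstein's inequality gives
$$|\xi_k|\lesssim\sqrt{nL/B}\le\eta/\sqrt L$$
with conditional probability at least $1-2ne^{-L}$. In that case $\bar r+\beta\mathbf 1\in\mathcal C$ by (5), so $c_{k+1}\in\mathcal C$ by convexity. Moreover $(1+\lambda)(c_{k+1}-d^\circ)=g(c_k)-g(d^\circ)+\xi_k$, so
$$|c_{k+1}-d^\circ|\le\tfrac12|c_k-d^\circ|+|\xi_k| .$$

As long as no batch fails, this keeps $|c_{k+1}-d^\circ|\lesssim\rho_D$. By Lemma 3, every regular point on the segment from $d^\circ$ to $c_{k+1}$ has its strategy within $O(\rho_D)$ of $x^\circ$ in $\|\cdot\|_\beta$. By continuity the whole segment is regular, and $c_{k+1}$ is near.

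Let $E$ be the event that no batch fails. It has probability at least $1-p_D$. On $E$ we have $|c_K-d^\circ|\lesssim2^{-K}\rho_D+\eta/\sqrt L$, which gives (a) and (b).

For (c), divide $(1+\lambda)c_{k+1}=x_kAx_k+\omega+\xi_k$ by $x_k$. Using $c_{k+1}/x_{k+1}\equiv0$ and $Ax^\circ+\omega/x^\circ\equiv0$, we obtain
$$(1+\lambda)\frac{c_{k+1}}{x_kx_{k+1}}(y_{k+1}-y_k)\equiv Ay_k-\frac{\omega}{x_kx^\circ}y_k+\frac{\xi_k}{x_k}.$$
By (9), until a batch fails this reads
$$y_{k+1}=Wy_k+\frac{G^\dagger(\xi_k/x_k+q_k)}{1+\lambda},\qquad W=\frac{1-J}{1+\lambda},\qquad[\![q_k]\!]\lesssim\frac\eta{M^4}.$$
Here $\|W\|_G\le\frac12$. Set $q_k=0$ from the first failing batch on, and $\xi_k=0$ after that batch. Put
$$\tilde y=\frac1{1+\lambda}\sum_{k<K}W^{K-1-k}G^\dagger(\xi_k/x_k+q_k).$$
Each $\xi_k/x_k$ has mean zero, and $\mathbb E\|G^\dagger(\xi_k/x_k)\|^2\lesssim\mathbb E|\xi_k|^2\lesssim n/B$. Also $\|G^\dagger q_k\|=\|(1+J)R_1^Gq_k\|\lesssim[\![q_k]\!]$. Hence (10) applies. Lemma 5(c) gives $[\![\lambda G\,\mathbb E\tilde y]\!]\lesssim\eta/M^4$, which proves (c).

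**The case $j<D$: one subcall.** Put $\Lambda=\lambda_{j+1}=M\lambda$ and $\nu=\Lambda-\kappa$. Subcall $k$ has the input $(j+1,\omega+\nu c_k,c_k)$ and the residual
$$\Phi_k(d)=\Phi(d)+\nu(c_k-d).$$
Let $d_k$ be its target, and put $x_k'=x(d_k)$, $y_k'=x_k'-x^\circ$ and $e_k=x_{k+1}-x'_k$. Consider the condition

$(\mathrm I_k)$: the input of subcall $k$ is ready, $c_k$ is near, and $\sqrt\lambda\,|c_k-d^\circ|\le L\rho_j$.

Condition $(\mathrm I_0)$ holds by (7) and (8). Assume $(\mathrm I_k)$, and let $E_k$ be the success of subcall $k$, given by the induction hypothesis. Since $\Phi_k(d^\circ)=\nu(c_k-d^\circ)$, Lemma 4 gives
$$\Delta_{j+1}(d_k,d^\circ)\lesssim\sqrt\Lambda\,|c_k-d^\circ| . \tag{11}$$
Hence $d_k$ is near. On $E_k$ the vector $c_{k+1}$ is near as well, and
$$\|y_{k+1}\|_\beta\lesssim\sqrt ML\rho_j,\qquad\|e_k\|\lesssim|c_{k+1}-d_k|\le\eta_{j+1}/\sqrt\Lambda .$$

From (3) at $d_k$, subtract (3) at $d^\circ$ and the relation $\nu c_k/x_k\equiv0$. This gives
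$$Ay_k'-\frac{\omega}{x_k'x^\circ}y_k'-\frac{\nu c_k}{x_k'x_k}(y_k'-y_k)\equiv0 .$$
By (9) it follows that $(\Lambda G+Q)y_k'\equiv\nu Gy_k+q_k$ with $[\![q_k]\!]\lesssim\eta/M^4$. Let $\mathbb E_k$ denote expectation given the past at the start of subcall $k$. On $E_k$ we get
$$y_{k+1}=Wy_k+b_k+\zeta_k, \tag{12}$$
where
$$W=\nu(\Lambda+J)^{-1},\qquad b_k=R^G_\Lambda q_k+\mathbb E_k[e_k\mathbb 1_{E_k}],\qquad\zeta_k=e_k\mathbb 1_{E_k}-\mathbb E_k[e_k\mathbb 1_{E_k}].$$
By (6), $\|W\|_G\le\chi:=M/(M+1)$, both for $j=0$ and for $j\ge1$.

Part (c) for the subcall is stated with $\mathrm{diag}(d_k/x_k'^2)$. By (9), replacing this matrix by $G$ changes its left side by $O(\eta/M^4)$. Lemma 5(c) with $U=\Lambda(\Lambda+J)^{-1}$ handles the term $R_\Lambda^Gq_k$. Together with Lemma 5(a) we obtain
$$[\![\Lambda Gb_k]\!]\lesssim\frac{\eta_{j+1}}M,\qquad\|b_k\|+\|\zeta_k\|\lesssim\frac{\eta_{j+1}}{\sqrt\Lambda},\qquad\|Wb_k\|\lesssim\frac{\eta_{j+1}}{M\sqrt\Lambda}. \tag{13}$$
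The last bound follows from the first, because $Wb_k=(\nu/\Lambda)R_\Lambda^G(\Lambda Gb_k)$.

**Summing the subcalls.** Set $b_k=\zeta_k=0$ from the first $k$ at which $(\mathrm I_k)$ is false or an earlier subcall has failed. Put $\alpha=\sqrt L\,\eta_{j+1}/\sqrt\lambda$, and note that $\sqrt\Lambda\,\alpha\le\rho_j$. The map $W$ is fixed at the start of the call, and $\sum_i\chi^{2i}\lesssim M$. For each $k\le K$, Pinelis's inequality therefore gives
$$\Big\|\sum_{i<k}W^{k-1-i}\zeta_i\Big\|\lesssim\alpha$$
with probability at least $1-2e^{-L}$. Let $E$ be the event that these $K$ bounds hold and that every subcall $k$ made under $(\mathrm I_k)$ succeeds. Its complement has probability at most $K(p_{j+1}+2e^{-L})\le p_j$.

We show that on $E$ every $(\mathrm I_k)$ holds. Assume $(\mathrm I_0),\dots,(\mathrm I_{k-1})$. The constants below do not depend on $k$. By (13), the last term of $\sum_{i<k}W^{k-1-i}b_i$ has norm $O(\eta_{j+1}/\sqrt\Lambda)$, and so has the sum of the others. Hence (12) gives
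$$\|y_i-W^iy_0\|\lesssim\alpha\qquad\text{for }i\le k. \tag{14}$$

To pass from strategies to counts, use the identity $(1+\Lambda)(d_i-d^\circ)=g(d_i)-g(d^\circ)+\nu(c_i-d^\circ)$. Since $|c_{i+1}-d_i|\le\alpha$, for $i<k$ it gives
$$c_{i+1}-d^\circ=\theta(c_i-d^\circ)+\frac{g(c_{i+1})-g(d^\circ)}{1+\Lambda}+O(\alpha),\qquad\theta=\frac\nu{1+\Lambda}\le\frac{\Lambda_*}{1+\Lambda_*}, \tag{15}$$
with the error measured in $|\cdot|$. Lemma 3, (14), (15) and $\chi-\theta\gtrsim1$ yield
$$|c_k-d^\circ|\lesssim\chi^k\rho_j/\sqrt\lambda+\alpha . \tag{16}$$

We also need the steps to be short. By (7) and (8), $\sqrt\Lambda\,|c_0-d_0|\lesssim\rho_j$, and hence $\sqrt\Lambda\,|c_1-c_0|\lesssim\rho_j$. By (14), $y_{i+1}-y_i=W^i(y_1-y_0)+O(\alpha)$, so $\sqrt\Lambda\,\|y_{i+1}-y_i\|\lesssim\rho_j$ for $i<k$. Subtracting consecutive instances of (15) gives
$$|c_{i+1}-c_i|\le\theta|c_i-c_{i-1}|+O(\rho_j/\sqrt\Lambda).$$
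Therefore
$$\sqrt\Lambda\,|c_k-c_{k-1}|\lesssim\rho_j. \tag{17}$$

We now check $(\mathrm I_k)$. We have shown that $c_k$ is near, and (16) gives the distance bound. The input of subcall $k$ is ready:

- (R1) holds because $\mathcal C$ is convex.
- (R2) holds because $\|y_0\|_\beta+\|y_k\|_\beta\le\gamma$.
- (R3) holds because its left side equals $|\omega-\beta\mathbf 1-\kappa c_k|\le\sqrt\lambda\rho_j+\lambda|c_k-c_0|\lesssim\sqrt\lambda\rho_j$.
- For (R4), keep the witnesses that subcall $k-1$ provides for $c_k$. We have $\Phi_k-\Phi_{k-1}=\nu(c_k-c_{k-1})$, whose $|\cdot|_i$-norm is $O(\rho_j)$ for $i>j$ by (17). So $c_k$ is $O(\rho_j)$-close, and $\rho_{j+1}=L\rho_j$.

**The end of the call.** On $E$ the bound (16) holds for all $k\le K$, and $\chi^{K-1}\le e^{-L}$. Hence $\sqrt\lambda\,|c_k-d^\circ|\lesssim\sqrt L\,\eta_{j+1}$ for $k=K-1$ and $k=K$. Since $\eta_j=L\eta_{j+1}$, both distances are at most $\eta_j$, which proves (a).

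For (b) and $i=j$, the bound (11) and part (b) for the last subcall give $\Delta_j(c_K,d^\circ)\lesssim\sqrt M\eta_j+M\eta_{j+1}$. For $i>j$ keep the witness $d$ of the last subcall and write
$$\Phi(d)=\Phi_{K-1}(d)-\nu(c_{K-1}-c_K)-\nu(c_K-d).$$
This gives $\Delta_i(c_K,d)+|\Phi(d)|_i\lesssim\sqrt M\eta_j+M\eta_{j+1}$. In both cases the result is at most $M\eta_j$.

For (c) put $\tilde y=\sum_{k<K}W^{K-1-k}(b_k+\zeta_k)$. It equals $y_K-W^Ky_0$ on $E$, and $\|\tilde y\|\lesssim M\eta_{j+1}/\sqrt\Lambda$ always, so (10) applies. The $\zeta_k$ have mean zero. By Lemma 5(c) and (13),
$$[\![\lambda G\,\mathbb E\tilde y]\!]\lesssim\frac1M\sum_{k<K}\chi^{K-1-k}\,\mathbb E[\![\Lambda Gb_k]\!]\lesssim\frac{\eta_{j+1}}M .$$
With (10) this proves (c). □

### A.5 Proof of Theorem 1

In step 2 we use the accuracy $\eta=M^{-15}\sqrt\beta$. In call $j$ of step 3 we use $\eta^{(j)}=M^{-15-j/2}\sqrt\beta$. The batch sizes then meet the requirement of Appendix A.4, and $\beta\ge\varepsilon/(2n)$ throughout. We show that each call of the main program has a ready input if the earlier ones succeeded.

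**The first call.** Here $c=\beta\mathbf 1\in\mathcal C$ and $\Phi(c)=g(c)$, whose entries are nonnegative and sum to $3$. Hence $(\sum_s\Phi_s(c)^2/\beta)^{1/2}\le3/\sqrt\beta=\eta$. Lemma 2(b) gives (R2), and $c$ is its own witness in (R4). Condition (R3) is trivial at level zero.

**Lowering the prior.** Let $c$ be the output for $\beta$. It is $M^2\eta$-close and satisfies $\|x(c)-x^*\|_\beta\le M^2\eta$. Each witness satisfies $d=g(d)+\beta\mathbf 1-\Phi(d)$, so the entries of $d/c^*$ are $1+O(M^{-13})$. The witness for $i=D$ shows the same for $c/c^*$.

Let $\beta'=(1-M^{-15}n^{-1/2})\beta$. The residual changes by $(\beta'-\beta)\mathbf 1$, and $(\beta-\beta')\sqrt{n/\beta'}\lesssim\eta$. By Lemma 2(b) with $d=c^*$, the point $x^*$ moves by $O(\eta)$ in $\|\cdot\|_\beta$. The entries of $x^*$ and $c^*$ therefore change by factors $1+O(M^{-15})$, and every norm of Appendix A.2 changes by at most a factor two. So (R1) and (R2) hold for $\beta'$. With the old witnesses $c$ is $O(M^2\eta)$-close, which gives (R4).

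**Freezing the snapshots.** Regard the last call of step 2 as call $0$, and put $\rho^{(j)}=L^jM^3\eta^{(j)}$. Suppose that call $j-1$ had the ready input $(j-1,\omega,c)$ and succeeded with output $c^+$. By (7) and Proposition 2(b),
$$\Delta_{j-1}(c,c^+)\lesssim\rho^{(j-1)} .$$
This gives (R2) for call $j$, and (R1) holds by convexity. The left side of (R3) for call $j$ is
$$|\omega-\beta\mathbf 1-\kappa_{j-1}c^+|\lesssim\sqrt{\lambda_{j-1}}\,\rho^{(j-1)}=\sqrt{\lambda_j}\,\rho^{(j)}/L,$$
so (R3) holds. By (8), $c^+$ is $2M^2\eta^{(j-1)}$-close for call $j$. This is at most $M^3\eta^{(j)}$, which gives (R4).

**The output.** Let $c$ be the final vector, and let $\omega$ and $\Phi$ belong to the last call. As in the previous paragraph, $|\omega-\beta\mathbf 1-\kappa_Dc|\lesssim\rho^{(D)}$. Proposition 2(a) and Lemma 3 give $|\Phi(c)|\lesssim\eta^{(D)}$. Since $M^{-D}\le\lambda_0\le\beta$,
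$$|g(c)+\beta\mathbf 1-c|=\big|\Phi(c)-(\omega-\beta\mathbf 1-\kappa_Dc)\big|\lesssim M^4\eta^{(D)}\le M^{-11}\beta .$$
Because $c^*_s\le3$, every entry of $g(c)+\beta\mathbf 1-c$ lies in $[-\beta,\beta]$. By Lemma 2(c) the exploitability is at most $n\beta\le\varepsilon$.

**Probability and number of plays.** The main program makes $O(L\sqrt n\,M^{15})$ calls. Each fails with conditional probability at most $e^{-L/2}$, so by (4) the total failure probability is at most $e^{-L/4}\le\delta$.

Since $K\ge M$, each of these calls, including those of step 3, draws at most $K^{D+1}B(\varepsilon/2n)$ plays. By (4),
$$K^{D+1}\le M^{D+3}\lesssim M^4n/\varepsilon,\qquad B(\varepsilon/2n)\lesssim n^2L^2M^{30}/\varepsilon .$$
Hence $T\le n^{7/2}\varepsilon^{-2}M^{O(1)}$, and $\log M=O(\sqrt{\ell\log\ell})$. □

### A.6 Proof of Proposition 1

(a) This is the usual two-armed example. Player 1 chooses between the payoff $1/2$ and a coin that pays one with probability $1/2\pm5\varepsilon$ and zero otherwise. A strategy of exploitability at most $\varepsilon$ gives the worse action probability at most $2/5$, so it reveals the sign. Each play contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two cases. Pinsker's inequality then requires $\Omega(\varepsilon^{-2})$ plays.

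(b) Player 1 chooses up to $H$ times between stopping and continuing, and player 2 never moves. Continuing all $H$ times pays player 1 one, and every other play pays zero. Exploitability at most $1/4$ requires reaching the end with probability at least $1/2$.

Compare the run with the run in which the end also pays zero. In the second run, the visits to a set depend only on the random draws at earlier sets. Given those draws, the rule at the set is symmetric in its two actions. Hence each play, including a play $T+1$, reaches the end with probability exactly $2^{-H}$.

The two runs can be coupled to agree until a play reaches the end, which happens within $T$ plays with probability at most $T2^{-H}$. By Markov's inequality, the chance that the final strategy of the second run reaches the end with probability at least $1/2$ is at most $2\cdot2^{-H}$. Adding the two bounds gives the claim. □
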